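# Federated Gradient Matching Pursuit with Arbitrarily Large Outlier Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for greedy sparse optimization, centralized or federated, deteriorate with the restricted condition number of the loss. A shift in the mean of a client's data is enough to make this number arbitrarily large. We ask what $k$ directions of unbounded curvature cost a gradient matching pursuit that does not know them. For full-batch federated gradient matching pursuit (FedGradMP), one such direction can prevent convergence. If each client prunes once per round instead of once per local iteration, the size of the curvature becomes irrelevant. The worst-case number of local iterations needed for convergence is then of exact order
$$\kappa+\frac{k\log(2k)}{\log\big(2+k\log(2k)/\kappa\big)},$$
where $\kappa$ is the restricted condition number with the $k$ directions excluded from the smoothness requirement. The upper bound holds for general losses and dictionaries. The lower bound holds for two quadratic clients with a common minimizer, once $\kappa$ exceeds an absolute constant. The main tool is a bound on the error of the orthogonal greedy algorithm by a single Kolmogorov width of the dictionary.

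## I. Introduction

In federated learning (FL), clients train a common model by improving it on their own data and returning it to a server for averaging [2]. When the model is sparse with respect to a dictionary, thresholding methods are attractive because every message is sparse too. Federated iterative hard thresholding [3] uses local gradient steps, so each client needs a suitable learning rate. Jeong, Needell and Qin [1] replaced these steps by gradient matching pursuit [4], [5]. In their algorithm, FedGradMP, a client repeatedly selects the atoms that best match its gradient, minimizes its loss over the enlarged support, and prunes the result to $\tau$ atoms.

The convergence theorem of [1] requires a restricted condition number below $2$. The experiments of [1] succeed far outside this range. Their synthetic data matrices have Gaussian entries with a client-dependent mean. If the mean is $c$ standard deviations, the population Hessian is proportional to $I+c^2\mathbf 1\mathbf 1^T$, whose condition number on $4\tau$-sparse vectors is $1+4\tau c^2$. This reaches the thousands for the parameters used there. Likewise, the analysis of random dictionaries in [1] requires data of large stable rank, which a few dominant principal components destroy.

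In both cases the ill-conditioning comes from a few large eigenvalues. For conjugate gradients, $k$ large outliers cost $k$ extra iterations whatever their size [14]. This suggests a question that, to our knowledge, has not been studied:

*How many local iterations does gradient matching pursuit need when each client's loss has $k$ directions of arbitrarily large curvature?*

It is not clear in advance that any bound exists. Each selected atom may carry a much larger outlier component than all earlier ones, and the usual descent estimate then guarantees almost no progress.

### A. Contributions

For $Q\ge1$ and $k\ge1$, define
$$\Psi(Q,k)=Q+\frac{k\log(2k)}{\log\big(2+k\log(2k)/Q\big)},\qquad \Psi(Q,0)=Q. \tag{1}$$

- **A greedy rate independent of the outliers.** The classical $O(L/J)$ bound for $J$ fully corrective greedy steps survives when the loss is $L$-smooth only along a subspace of codimension $k$. For $J\ge2k$, the price is a factor of order $k^{k/(J-k)}$ (Theorem 2). The exponent is sharp at every integer ratio $J/k$ (Remark 4).
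- **Linear convergence.** FedGradMP with pruning deferred to the end of the round halves its squared error in every round, up to a heterogeneity term, using $O(\Psi(\kappa,k))$ local iterations (Theorem 3). The outlier directions may differ among clients. Messages remain $\tau$-sparse, and there is no learning rate.
- **A matching lower bound.** With a small constant times $\Psi(\kappa,k)$ local iterations, the same algorithm can stay at its starting point forever (Theorem 7). In particular, the answer is not $\kappa+k$. For $\kappa=k$ it is of order $k\log k/\log\log k$.
- **Consequences for the data models of [1].** For Gaussian data with arbitrary mean shifts, a constant number of local iterations suffices (Corollary 8), whereas pruning at every iteration can fail (Proposition 9). Random dictionaries permit sparse recovery for power-law spectra, although the stable rank is then bounded (Corollary 10).

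| Guarantee | Non-quadratic losses | Large condition number | Independent of outlier size |
|---|:-:|:-:|:-:|
| FedGradMP [1] | ✓ | ✗ | ✗ |
| Hard thresholding [3], [8], [9] | ✓ | ✓ | ✗ |
| Fully corrective greedy [6], [7] | ✓ | ✓ | ✗ |
| Entropy bounds [10], [11] | ✗ | ✓ | ✗ |
| This work | ✓ | ✓ | ✓ |

*Table I: Guarantees for greedy and thresholding methods.*

### B. Further related works

Let $\kappa_0$ denote a restricted condition number in the usual sense. Recovery of a $\tau$-sparse vector is guaranteed with working supports of size $O(\kappa_0^2\tau)$ for hard thresholding [8], $O(\kappa_0\tau\log(2\kappa_0))$ for orthogonal matching pursuit [7], and $O(\kappa_0\tau)$ for adaptively regularized thresholding [9]. All three bounds diverge as a single outlier grows. With one atom per iteration, our working support has size $O(\kappa\tau+k\log(k+1))$. Our federated guarantee concerns the distance to the target, while [8], [9] also control the loss.

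The basic rate of the orthogonal greedy algorithm is due to DeVore and Temlyakov [19], and its convex counterpart appears in [6]. The closest results to Theorem 2 are those of Siegel and Xu [10] and Li and Siegel [11], who bound the error by entropy numbers of the convex hull of the dictionary. For a fixed number of steps, these numbers also diverge as an outlier grows.

Kelner, Koehler, Meka and Rohatgi [13] showed that the sample complexity of Lasso-based estimators tolerates a few large covariance eigenvalues. In least squares problems one can also transform the data explicitly, by mean removal [15] or preconditioning [16]. Our question concerns a selection rule that sees only gradients and subspace minimizers. A different example in which locally selected subspaces stall a federation appears in [18], for low-rank projected gradient methods.

Two ingredients of our upper bound are borrowed. Estimating a triangular determinant through a low-dimensional approximation is the method of DeVore, Petrova and Wojtaszczyk [12] for reduced bases. Alternating a sublinear method with sparsification to obtain a linear rate is a known restart technique; see [17]. The new step is the construction, from differences of gradients, of a triangular matrix whose entries are bounded independently of the loss.

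### C. Organization

Section II gives the setting and the assumptions. Section III presents the algorithm and proves the upper and lower bounds. Section IV treats mean-shifted data, random dictionaries and approximate projections. Section V concludes, and the Appendix contains the remaining proofs.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, extended by zeros. The all-ones vector is $\mathbf 1$, and logarithms are natural.

## II. Sparse Federated Learning with Outlier Eigenvalues

Fix a dictionary of $d$ atoms in $\mathbb R^n$. For a set $\Gamma$ of atoms, let $\mathcal X_\Gamma$ be its span and $P_\Gamma$ the orthogonal projection onto it. If $|\Gamma|\le s$, we call $\mathcal X_\Gamma$ and its elements *$s$-sparse*. Let $\mathcal H_\tau(x)$ be a nearest $\tau$-sparse vector to $x$, with ties broken by a fixed ordering of the supports.

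There are $N$ clients with differentiable losses $f_i$ and weights $p_i\ge0$ summing to one. The target $x^*$ is a $\tau$-sparse vector, for example a minimizer of $\sum_ip_if_i$ among $\tau$-sparse vectors.

A client selects $\ell$ atoms per iteration. We allow two cases: $\ell=2\tau$ with any dictionary, as in [1], or $1\le\ell\le2\tau$ with the standard basis. Put $\|g\|_{(\ell)}=\max_{|\Gamma|\le\ell}\|P_\Gamma g\|$. In both cases,
$$\langle g,u\rangle\le\sqrt{2\tau/\ell}\;\|g\|_{(\ell)}\|u\|\qquad\text{for all $g$ and all $2\tau$-sparse $u$.} \tag{2}$$
In the second case this holds because the mean of the $2\tau$ largest squared entries of $g$ is at most the mean of the $\ell$ largest.

Write $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. The following assumptions *hold at level $s$* if they hold for every $s$-sparse subspace $\mathcal X$ and all $x,x'\in\mathcal X$.

**Assumption 1** (Restricted strong convexity). For each $i$ there is $\mu_i>0$ with $D_{f_i}(x,x')\ge\frac{\mu_i}2\|x-x'\|^2$.

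**Assumption 2** (Restricted smoothness up to $k$ directions). For each $i$ there are a subspace $\mathcal V_i\subseteq\mathbb R^n$ of codimension at most $k$, a matrix $W_i$ and a number $L_i$ such that
$$D_{f_i}(x,x')\le\tfrac12\|W_i(x-x')\|^2\ \text{ if }x-x'\in\mathcal V_i,\qquad \|W_iv\|^2\le L_i\|v\|^2\ \text{ for all $\ell$-sparse }v. \tag{3}$$

We let $\kappa\ge1$ be an upper bound on all ratios $L_i/\mu_i$, and set
$$Q=2\kappa\tau/\ell .$$
Thus $Q=\kappa$ for the block size of [1].

**Remark 1.** Taking $k=0$ and $W_i=\sqrt{L_i}\,I$ gives ordinary restricted smoothness. For a convex quadratic, one may take $L_i$ to be the $(k+1)$-th largest eigenvalue of the Hessian. Assumption 2 also covers the sum of a smooth loss and any differentiable function of $k$ linear forms, because it imposes nothing outside $\mathcal V_i$.

As in [1], heterogeneity is measured only at the target. Define
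$$\Delta_i=f_i(x^*)-\min\{f_i(x):\ x\text{ and }x^*\text{ lie in a common $s$-sparse subspace}\}.$$
Assumption 1 gives $0\le\Delta_i\le\|\nabla f_i(x^*)\|^2/(2\mu_i)$. We prefer $\Delta_i$ because the gradient at $x^*$ can grow with the outliers while $\Delta_i$ stays bounded.

The next lemma adapts the standard proof of co-coercivity.

**Lemma 1.** *Let $f$ be convex on a subspace $\mathcal X$ and satisfy (3) there, with data $\mathcal V,W,L$. Let $\mathcal Y$ be the orthogonal complement of $\mathcal X\cap\mathcal V$ in $\mathcal X$, so that $\dim\mathcal Y\le k$. For all $x,x'\in\mathcal X$ there are vectors $z$ and $y\in\mathcal Y$ such that $\|z\|^2\le2D_f(x,x')$ and*
$$\langle v,\nabla f(x)-\nabla f(x')\rangle=\langle Wv,z\rangle+\langle v,y\rangle\qquad\text{for all }v\in\mathcal X.$$

*Proof.* Put $g=\nabla f(x)-\nabla f(x')$. For $v\in\mathcal X\cap\mathcal V$,
$$0\le D_f(x-v,x')=D_f(x,x')-\langle g,v\rangle+D_f(x-v,x)\le D_f(x,x')-\langle g,v\rangle+\tfrac12\|Wv\|^2.$$
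Applying this to all multiples of $v$ gives $\langle g,v\rangle^2\le2D_f(x,x')\|Wv\|^2$. Hence $Wv\mapsto\langle g,v\rangle$ is a well-defined linear functional on $W(\mathcal X\cap\mathcal V)$, represented by some $z$ with $\|z\|^2\le2D_f(x,x')$. Take $y$ to be the projection of $g-W^Tz$ onto $\mathcal X$. It is orthogonal to $\mathcal X\cap\mathcal V$. ∎

## III. FedGradMP with Deferred Pruning

**Algorithm 1** (FedGradMP with deferred pruning). Set $x_0=0$. For $t=0,1,\dots$:

1. The server broadcasts $x_t$ and a smallest set $\Lambda_t$ of atoms with $x_t\in\mathcal X_{\Lambda_t}$.
2. Client $i$ sets $b=x_t$ and $\Lambda=\Lambda_t$, and repeats the following $K$ times:
   - choose $\Gamma$ with $|\Gamma|\le\ell$ maximizing $\|P_\Gamma\nabla f_i(b)\|$;
   - set $\Lambda\leftarrow\Lambda\cup\Gamma$ and $b\leftarrow\arg\min_{x\in\mathcal X_\Lambda}f_i(x)$.
3. Client $i$ uploads $x_t^{(i)}=\mathcal H_\tau(b)$.
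4. The server sets $x_{t+1}=\mathcal H_\tau\big(\sum_ip_ix_t^{(i)}\big)$.

By *full-batch FedGradMP* we mean the same procedure with $\ell=2\tau$, except that $b$ is replaced by $\mathcal H_\tau(b)$, and $\Lambda$ by its support, after every local iteration. This is the algorithm of [1] with exact projections, full local gradients, and $\Lambda$ initialized from the broadcast model. Neither algorithm knows the subspaces $\mathcal V_i$.

### A. Linear convergence

We first analyze the local loop without strong convexity. For $J>k\ge1$, put
$$\omega(J,k)=\frac{3J}{(J-k)^2}\Big(\frac{5J^2}{k}\Big)^{k/(J-k)},\qquad \omega(J,0)=\frac3J .$$
Since $(5\rho^2)^{1/(\rho-1)}\le20$ for $\rho=J/k\ge2$, we have
$$\omega(J,k)\le\frac{240\,k^{k/(J-k)}}J\le\frac{240\,k^{2k/J}}J\qquad(J\ge2k\ge2). \tag{4}$$

**Theorem 2.** *Let $\mathcal X_0\subseteq\dots\subseteq\mathcal X_J$ be subspaces, and let $b_j$ minimize $f$ on $\mathcal X_j$. Suppose that $\mathcal X_{j+1}=\mathcal X_j+\mathcal X_{\Gamma_j}$, where $\Gamma_j$ maximizes $\|P_\Gamma\nabla f(b_j)\|$ over $|\Gamma|\le\ell$. Suppose also that $f$ is convex and satisfies (3) on a subspace $\mathcal X\supseteq\mathcal X_J$. Let $x\in\mathcal X_0$, $\bar x\in\mathcal X$ and $R\ge0$ satisfy $\langle g,x-\bar x\rangle\le R\|g\|_{(\ell)}$ for all $g$. If $J>k$, then*
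$$f(b_J)-f(\bar x)\le\omega(J,k)\,LR^2.$$

*Proof.* Write $g_j=\nabla f(b_j)$ and $e_j=f(b_j)-f(\bar x)$. For $j<J$, let $\gamma_j=\|P_{\Gamma_j}g_j\|=\|g_j\|_{(\ell)}$. The sequence $e_j$ is nonincreasing, and we may assume $e_J>0$. Since $g_j\perp\mathcal X_j$ and $b_j,x\in\mathcal X_j$, convexity gives
$$0<e_j\le\langle g_j,b_j-\bar x\rangle=\langle g_j,x-\bar x\rangle\le R\gamma_j\qquad(j<J). \tag{5}$$
Thus $v_j=P_{\Gamma_j}g_j/\gamma_j$ is an $\ell$-sparse unit vector in $\mathcal X_{j+1}$.

*Step 1: a triangular matrix with bounded entries.* For $0\le j<J$, let $\pi(j)$ be the smallest index $j'$ with $j<j'<J$ and $\gamma_{j'}\le2\gamma_j$. If there is none, let $\pi(j)=J$. Define
$$T_{aj}=\frac{\langle v_a,\;g_j-g_{\pi(j)}\rangle}{\gamma_j},\qquad0\le a,j<J.$$
We have $\langle v_a,g_{j'}\rangle=0$ whenever $j'>a$. Therefore $T$ is lower triangular with unit diagonal, and $\det T=1$.

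The greedy rule gives $|\langle v_a,g_{j'}\rangle|\le\gamma_{j'}$ for all $a,j'<J$, and $\langle v_a,g_J\rangle=0$. By the choice of $\pi$, every entry of $T$ has absolute value at most $3$. Hence
$$\|T\|_F^2\le J+\tfrac92J(J-1)\le5J^2. \tag{6}$$

*Step 2: a low-rank approximation.* Since $g_{\pi(j)}$ is orthogonal to $b_j-b_{\pi(j)}$, we have $D_f(b_j,b_{\pi(j)})=e_j-e_{\pi(j)}$. Lemma 1 provides $z_j$ and $y_j\in\mathcal Y$ with
$$T_{aj}=\frac{\langle Wv_a,z_j\rangle}{\gamma_j}+\frac{\langle v_a,y_j\rangle}{\gamma_j},\qquad\|z_j\|^2\le2(e_j-e_{\pi(j)}).$$
The second term defines a matrix of rank at most $k$. The first defines $E=U^TZ$, where $U$ has columns $Wv_a$ and $Z$ has columns $z_j/\gamma_j$. By (3), $\|U\|_F^2\le JL$. Expanding $e_j-e_{\pi(j)}$ as a telescoping sum gives
$$\|Z\|_F^2\le2\sum_{c=0}^{J-1}(e_c-e_{c+1})\sum_{j:\ j\le c<\pi(j)}\gamma_j^{-2}.$$

If $j<j'$ both occur in the inner sum, then $j<j'<\pi(j)$, so $\gamma_{j'}>2\gamma_j$. Every $\gamma_j$ that occurs is at least $e_c/R$ by (5). The inner sum is therefore at most $\frac43R^2/e_c^2$. Using $(e_c-e_{c+1})/e_c^2\le1/e_{c+1}-1/e_c$, we obtain
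$$\|Z\|_F^2\le\frac{8R^2}{3e_J},\qquad\|E\|_*^2\le\|U\|_F^2\|Z\|_F^2\le\frac{3JLR^2}{e_J}. \tag{7}$$

*Step 3: the determinant.* Weyl's inequality gives $\sigma_{k+j}(T)\le\sigma_j(E)$. Apply the AM–GM inequality to the squares of the $k$ largest singular values of $T$, and separately to the remaining singular values:
$$1=(\det T)^2\le\Big(\frac{\|T\|_F^2}k\Big)^k\Big(\frac{\|E\|_*}{J-k}\Big)^{2(J-k)}.$$
The first factor is absent if $k=0$. Substituting (6) and (7) and solving for $e_J$ proves the theorem. ∎

The bound does not involve the initial loss. This matters because pruning and averaging can increase the loss by an arbitrarily large factor along the outlier directions.

**Theorem 3.** *Let $K\ge k+2$, and let Assumptions 1 and 2 hold at level $s=K\ell+2\tau$. Then Algorithm 1 satisfies*
$$\|x_{t+1}-x^*\|^2\le64\,Q\,\omega(K-1,k)\,\|x_t-x^*\|^2+128\sum_{i=1}^Np_i\frac{\Delta_i}{\mu_i}. \tag{8}$$
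*In particular, there is an absolute constant $C_0$ such that $K\ge1+C_0\Psi(Q,k)$ implies*
$$\|x_t-x^*\|^2\le2^{-t}\|x^*\|^2+256\sum_{i=1}^Np_i\frac{\Delta_i}{\mu_i}\qquad\text{for all }t. \tag{9}$$

**Remark 2** (Interpretation of Theorem 3). For large $k$, formula (1) behaves as follows.

- If $Q\le k^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\Psi$ is of order $k$.
- If $Q=k$, then $\Psi$ is of order $k\log k/\log\log k$.
- If $Q\ge k\log k$, then $\Psi$ is of order $Q$, so the outliers cost only a constant factor.

Here $k$ counts the outliers of one client. The global loss may have as many as $Nk$.

**Remark 3** (Comparison with [1]). Theorem 3 places no restriction on $\kappa$. In exchange, it uses full local gradients and needs the assumptions at level $K\ell+2\tau$ instead of $4\tau$. This level is $O(\tau)$ when $\kappa$ and $k$ are bounded. We have not optimized the constants.

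*Proof of Theorem 3.* Fix a round and a client. Let $b$ be the client's last iterate before pruning. Let $\mathcal X$ be spanned by its final set $\Lambda$ and by at most $\tau$ atoms representing $x^*$. This subspace is $s$-sparse.

After the first local iteration, the client holds the minimizer of $f_i$ on a subspace containing $x_t$. Apply Theorem 2 to the remaining $J=K-1$ iterations, with $x=x_t$ and $\bar x=x^*$. By (2) we may take $R^2=(2\tau/\ell)\|x_t-x^*\|^2$. Writing $\omega=\omega(J,k)$, we get
$$f_i(b)-f_i(x^*)\le\mu_iQ\omega\|x_t-x^*\|^2.$$

Let $x^\circ$ minimize $f_i$ on $\mathcal X$. By Assumption 1,
$$\begin{aligned}\|b-x^*\|^2&\le2\|b-x^\circ\|^2+2\|x^*-x^\circ\|^2\\&\le\frac4{\mu_i}\big(f_i(b)+f_i(x^*)-2f_i(x^\circ)\big)\le4Q\omega\|x_t-x^*\|^2+\frac{8\Delta_i}{\mu_i}.\end{aligned}$$
Since $x^*$ is $\tau$-sparse, $\|\mathcal H_\tau(u)-x^*\|\le2\|u-x^*\|$ for every $u$. Using this at the clients and at the server, with Jensen's inequality in between, proves (8).

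For (9), we claim that
$$Q\,\omega(J,k)\le340\,\Psi(Q,k)/J\qquad\text{whenever }J\ge4\Psi(Q,k). \tag{10}$$
This is clear for $k=0$. For $k\ge1$, let $\xi=k\log(2k)/Q$. Since $2+\xi\le4k^2$, we have $\Psi\ge k/2$, so $J\ge2k$ and (4) applies. The condition $J\ge4\Psi$ also gives $k^{2k/J}\le\sqrt{2+\xi}$. Finally,
$$\frac\Psi Q=1+\frac\xi{\log(2+\xi)}\ge1+\frac\xi{\sqrt{2+\xi}}\ge\sqrt{\frac{2+\xi}2}.$$
These inequalities prove (10), as $240\sqrt2<340$. With $C_0=128\cdot340$, the contraction factor in (8) is at most $1/2$, and (9) follows. ∎

Theorem 2 also has a consequence in approximation theory. The Kolmogorov width $d_k$ of vectors $a_1,\dots,a_n$ is the minimum of $\max_j\operatorname{dist}(a_j,\mathcal S)$ over subspaces $\mathcal S$ of dimension at most $k$.

**Corollary 4.** *Let $r_J$ be the residual after $J>k$ steps of the orthogonal greedy algorithm for a vector $y$ and the columns of $A=[a_1,\dots,a_n]$. Then for every $\bar x\in\mathbb R^n$,*
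$$\|r_J\|^2\le\|y-A\bar x\|^2+2\,\omega(J,k)\,d_k^2\,\|\bar x\|_1^2.$$
*In particular, if $y=A\bar x$, $k\ge1$ and $J\ge2k\log(2k)$, then $\|r_J\|\le Cd_k\|\bar x\|_1/\sqrt J$ for an absolute constant $C$.*

*Proof.* Let $\Pi$ project onto an optimal subspace $\mathcal S$. The loss $\frac12\|Ax-y\|^2$ satisfies (3) for the standard basis and $\ell=1$, with $\mathcal V=\ker(\Pi A)$, $W=(I-\Pi)A$ and $L=d_k^2$. Apply Theorem 2 with $\mathcal X_0=\{0\}$ and $R=\|\bar x\|_1$, and then use (4). ∎

The classical estimate [19] has $d_0=\max_j\|a_j\|$ in place of $d_k$.

### B. A matching lower bound

We now construct clients that spend the whole round selecting irrelevant atoms. Call a $J\times J$ lower triangular matrix $F$, indexed from $1$, *admissible* if
$$F_{jj}\ge1\ \text{ for all }j,\qquad\Big|\sum_{c\ge j}F_{ac}\Big|<F_{jj}\ \text{ for all }a>j.$$

**Lemma 5.** *Let $F$ be admissible, with $\sigma_J(F)\ge\varepsilon>0$ and $\sigma_{k+1}(F)\le9\varepsilon$. Then there are two quadratic losses on $\mathbb R^{J\ell+\tau}$ with a common $\tau$-sparse minimizer $x^*$ of norm one and the following properties.*

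1. *Assumptions 1 and 2 hold for the standard basis at every level, with $\mu_i=1/3$ and $L_i=2+81\max\{5\varepsilon^2J\ell/\tau,\,1\}$. Moreover, $\|W_i\|^2\le L_i$.*
2. *With equal weights and any $K\le J$, Algorithm 1 has $x_t=0$ for all $t$.*

*Proof.* Split the coordinates into groups $I_1,\dots,I_J$ of size $\ell$ and a group $I_*$ of size $\tau$. Let $u_1,\dots,u_J,u_*$ be their normalized indicator vectors. Put $x^*=u_*$ and $S=\max\{\sqrt{5J\ell/\tau},\,1/\varepsilon\}$. Define
$$Bu_a=S\sum_cF_{ac}u_c,\qquad Bu_*=u_*+J^{-1/2}\sum_cu_c,$$
and let $B$ be the identity on the orthogonal complement of these $J+1$ vectors. Set $f_1(x)=\frac12\|B(x-x^*)\|^2$ and $f_2(x)=f_1(\Sigma x)$, where $\Sigma$ changes the sign of every coordinate outside $I_*$.

In the basis $u_1,\dots,u_J,u_*$, the map $B$ has the matrix
$$\begin{pmatrix}SF^T&J^{-1/2}\mathbf 1\\0&1\end{pmatrix}=\begin{pmatrix}I&J^{-1/2}\mathbf 1\\0&1\end{pmatrix}\begin{pmatrix}SF^T&0\\0&1\end{pmatrix}.$$
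The inverses of the two factors have norms at most $\sqrt3$ and $1$. This gives $\mu_1=1/3$.

Subtracting a best rank-$k$ approximation from the block $SF^T$ turns $B$ into a matrix $W_1$ with $\|W_1\|^2\le81\varepsilon^2S^2+2$. Taking $\mathcal V_1=\ker(B-W_1)$ proves the first claim for $f_1$. The claim for $f_2$ follows by symmetry.

Suppose that client 1 starts from $0$ and has selected $I_1,\dots,I_{j-1}$, where $j\le J$. Since $F$ is lower triangular and invertible, $B$ maps the span of these coordinates onto itself. The residual of the current minimizer $b$ is therefore
$$B(x^*-b)=u_*+J^{-1/2}\sum_{c\ge j}u_c. \tag{11}$$
Consequently, $-\nabla f_1(b)$ is constant on each group. Its value on $I_a$ is $S(J\ell)^{-1/2}\sum_{c\ge j}F_{ac}$, which vanishes for $a<j$. Its value on $I_*$ lies in $[0,2/\sqrt\tau]$.

By admissibility and $S(J\ell)^{-1/2}\ge\sqrt{5/\tau}$, the entries in $I_j$ are strictly the largest in magnitude. So the client next selects $I_j$. By induction, its final iterate $b$ vanishes on $I_*$. Client 2 ends at $\Sigma b=-b$. The two uploads cancel, so $x_1=0$, and every later round repeats the first. ∎

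A diagonal matrix with strictly decreasing entries in $[1,3]$ is admissible. Such matrices will give the bound $\Omega(Q+k)$. To go further, we reuse the same outlier directions at several scales, with a different orthonormal basis at each scale.

**Lemma 6.** *Let $r,w\ge2$ and $h\ge1$ be integers, and let $q\ge2$ satisfy*
$$6r\,q^{r-1}\sqrt{\log(2rh)/h}\le1. \tag{12}$$
*Then there is an admissible matrix $F$ of size $J=rwh$ such that*
$$\sigma_J(F)\ge\frac1{q+1},\qquad\sigma_{(w+r-1)h+1}(F)\le\frac9{q+1}.$$

*Proof.* Put $\eta=2\sqrt{\log(2rh)/h}$. An entry of a Haar orthogonal $h\times h$ matrix exceeds $\eta$ in absolute value with probability at most $2e^{-h\eta^2/2}=2(2rh)^{-2}$; see [20, Lemma 2.2]. By a union bound, there are orthogonal matrices $O_1,\dots,O_r$ such that all entries of $O_\alpha O_\beta^T$, for $\alpha\ne\beta$, have absolute value at most $\eta$.

Divide the $J$ indices into $r$ consecutive *levels*, and each level into $h$ consecutive *runs* of length $w$. Let $P=I_w-\mathbf 1\mathbf 1^T/w$ act within runs. Define the block lower triangular matrix $F^\circ$ with identity diagonal blocks and
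$$F^\circ_{\alpha\beta}=q^{\alpha-\beta}\,(O_\alpha O_\beta^T)\otimes P\qquad(\alpha>\beta).$$
Let $\alpha(a)$ be the level of the index $a$. Obtain $F$ by multiplying row $a$ of $F^\circ$ by
$$\theta_a=3-\alpha(a)/r-a/J\in[1,3).$$

*Admissibility.* Let $a>j$. If they belong to the same level, then $\sum_{c\ge j}F_{ac}=\theta_a<\theta_j$. Suppose instead that $j$ belongs to an earlier level. The rows of $P$ sum to zero, so complete runs before level $\alpha(a)$ contribute nothing to $\sum_{c\ge j}F^\circ_{ac}$. Every partial row sum of $P$ has absolute value at most one, so the run containing $j$ contributes at most $q^{r-1}\eta\le1/(3r)$ in absolute value. Therefore
$$\Big|\sum_{c\ge j}F_{ac}\Big|\le\theta_a\Big(1+\frac1{3r}\Big)<\theta_a+\frac1r<\theta_j=F_{jj}.$$

*Singular values.* Conjugate $F^\circ$ by $\operatorname{diag}(O_\alpha\otimes I_w)$ and diagonalize $P$. This shows that $F^\circ$ is orthogonally similar to the direct sum of $I_{rh}$ and $(w-1)h$ copies of the $r\times r$ lower triangular matrix $H$ with entries $H_{\alpha\beta}=q^{\alpha-\beta}$ for $\alpha\ge\beta$.

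The inverse of $H$ is bidiagonal with entries $1$ and $-q$, so $\sigma_r(H)\ge1/(q+1)$. Also, $H$ differs from the rank-one matrix $(q^{\alpha-\beta})_{\alpha,\beta}$ by a matrix of norm at most $\sum_{j\ge1}q^{-j}=1/(q-1)$. Thus $F^\circ$ is within $1/(q-1)$ of a matrix of rank at most $(w-1)h+rh$. The row factors lie in $[1,3]$, and $3/(q-1)\le9/(q+1)$. This proves both estimates. ∎

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge250$, $k\ge0$, $1\le\ell\le2\tau$ and $1\le K\le c_0\Psi(Q,k)$. Then there are two equally weighted quadratic clients with a common $\tau$-sparse minimizer $x^*\ne0$, satisfying Assumptions 1 and 2 at every level with $L_i/\mu_i\le\kappa$, for which Algorithm 1 has $x_t=0$ for all $t$.*

These clients have $\Delta_i=0$, so the failure is not explained by the residual term in (9).

*Proof.* It suffices to find a matrix as in Lemma 5 with
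$$J\ge K,\qquad\varepsilon^2J\le Q/2500. \tag{13}$$
Indeed, (13) gives $5\varepsilon^2J\ell/\tau\le\kappa/250$, and hence $L_i/\mu_i\le6+243\kappa/250\le\kappa$.

If $K\le Q/2500$, use a diagonal matrix of size $K$ with strictly decreasing entries in $[1,3]$, and take $\varepsilon=1$. If $K\le k$, use the same matrix with a sufficiently small $\varepsilon$, which is allowed because $\sigma_{k+1}(F)=0$.

Take $c_0\le1/5000$, which settles $k=0$. For $k\ge1$, put $\lambda=\log(2k)$, $\xi=k\lambda/Q$ and $X=\lambda/\log(2+\xi)$, so that $\Psi=Q+kX$. If neither diagonal construction applies, then $c_0Q<K/2$, and so
$$k<K\le2c_0kX.$$
In particular $X>1/(2c_0)$. Since $X\le\lambda/\log2$, a small choice of $c_0$ makes both $X$ and $k$ as large as we wish. Set
$$q=(2+\xi)^6,\qquad r=w=\lfloor X/24\rfloor,\qquad h=\lfloor k/(2r)\rfloor.$$
Then $2\le X/48\le r\le\lambda/16$, $h\ge k/(4r)$ and $q^r\le(2k)^{1/4}$. The left side of (12) is at most $\lambda^2(2k)^{1/4}/\sqrt k$, which is below one for large $k$.

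Since $(w+r-1)h\le k$, Lemma 6 supplies a matrix as in Lemma 5, with $\varepsilon=1/(q+1)$ and $J=r^2h\in[rk/4,\,rk/2]$. Finally,
$$J\ge\frac{kX}{192}\ge K,\qquad\varepsilon^2J\le\frac{k\lambda}{32q^2}=\frac{Q\xi}{32(2+\xi)^{12}}\le\frac Q{2500}.$$
This is (13). ∎

**Remark 4** (Sharpness of Theorem 2). Combine Lemmas 5 and 6 with $\ell=\tau=1$ and $k\ge(w+r-1)h$. We may take $x=0$, $\bar x=x^*$ and $R=1$. After $J$ steps the residual in (11) is $u_*$, so the loss is $1/2$. Condition (12) gives $q^2\le J$, and hence $L=O(J/q^2)$. The loss is therefore at least a constant times $q^2LR^2/J$. Two choices of parameters are of interest as $k\to\infty$.

- Fix $r\ge2$. Take $w=\lceil\log k\rceil$, $h=\lfloor k/(w+r-1)\rfloor$ and the largest $q$ allowed by (12). Then $J=(r-o(1))k$ and $q^2=k^{1/(r-1)-o(1)}$. This matches the exponent $k/(J-k)$ in (4).
- Fix an arbitrarily large $q$. Take $r=w=\lfloor\log(2k)/(4\log q)\rfloor$ and $h=\lfloor k/(2r)\rfloor$. Then $J$ is of order $k\log k/\log q$. So a bound $O(LR^2/J)$ cannot hold from $o(k\log k)$ steps onward.

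## IV. Discussion and Extensions

### A. Mean-shifted data and the impact of pruning

Consider the least squares losses $f_i(x)=\frac1{2m}\|A_ix-y_i\|^2$ with
$$A_i=\beta_iG_i+M_i,\qquad y_i=A_ix^*+\nu_i\zeta_i. \tag{14}$$
Here $G_i\in\mathbb R^{m\times n}$ and $\zeta_i\in\mathbb R^m$ have independent standard Gaussian entries, $\beta_i>0$, and $M_i$ is any fixed matrix of rank at most $k$. The synthetic model of [1], conditional on its means, is the case $M_i=\beta_ic_i\mathbf 1\mathbf 1^T$.

**Corollary 8.** *Let $K=1+\lceil C_0\Psi(8\tau/\ell,k)\rceil$, and suppose that $s=K\ell+2\tau\le d$. For $\delta\in(0,1)$, put $m_0=s\log(ed/s)+\log(2N/\delta)$. There is an absolute constant $C$ such that, if $m\ge Cm_0$, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\|x_t-x^*\|^2\le2^{-t}\|x^*\|^2+C\,\frac{m_0}m\sum_{i=1}^Np_i\frac{\nu_i^2}{\beta_i^2}\qquad\text{for all }t.$$

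The conclusion depends on the matrices $M_i$ only through their rank. For mean shifts and $\ell=2\tau$, the number $K$ is an absolute constant and $s=O(\tau)$. The next result shows that this robustness is lost when clients prune at every iteration.

**Proposition 9.** *In (14), take the standard basis, $\nu_i=0$, $M_i=\beta_ic_i\mathbf 1\mathbf 1^T$, $m\ge3\tau+1$ and $\mathbf 1^Tx^*\ne0$. With probability at least $1-2N\tau^2/n$, there is a finite $\bar c$, depending on the $G_i$, with the following property. If $\min_ic_i\ge\bar c$, then for every $K$ all iterates of full-batch FedGradMP have support disjoint from that of $x^*$.*

Both proofs are in the Appendix. Proposition 9 does not conflict with the experiments of [1], which use mini-batches and have $N\tau^2>n$.

### B. Random dictionaries without large stable rank

Let $\Phi$ be a shared standard Gaussian dictionary with $n$ columns, and let $B_i$ be the fixed data matrix of client $i$. As in the corresponding discussion in [1], we work with the coefficients, using the standard basis and the losses $f_i(x)=\frac12\|B_i\Phi(x-x^*)\|^2$.

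The restricted isometry argument of [1] needs the stable rank $\|B_i\|_F^2/\|B_i\|^2$ to be at least of order $\tau\log(n/\tau)$. In the following result it is bounded.

**Corollary 10.** *Fix $a>1$ and $0<c_1\le c_2$. Suppose that $N\le n$ and that the nonzero singular values of each $B_i$ satisfy $c_1j^{-a}\le\sigma_j(B_i)^2\le c_2j^{-a}$. There is a constant $C$ such that the following holds for all sufficiently large $n$. If*
$$\min\{n,\ \operatorname{rank}B_1,\dots,\operatorname{rank}B_N\}\ge C\tau\log^{2a+1}n,$$
*then Algorithm 1 with $\ell=1$ and a suitable $K\le C\tau\log^{2a}n$ satisfies $\|x_t-x^*\|^2\le2^{-t}\|x^*\|^2$ for all $t$ and all $\tau$-sparse $x^*$, with probability at least $1-1/n$.*

The proof, given in the Appendix, treats the leading part of the spectrum as outliers.

### C. Approximate projections

Exact projections can be expensive for redundant dictionaries. Suppose that the selection step only guarantees $\|P_\Gamma g\|\ge\eta\|g\|_{(\ell)}$ for some $\eta\in(0,1]$. This is a head approximation in the sense of [22], which differs from the selection operator of [1].

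In the proof of Theorem 2, keep the definition $\gamma_j=\|P_{\Gamma_j}g_j\|$. Then (5) holds with $R/\eta$, and the entries of $T$ are bounded by $3/\eta$. The rest is unchanged, so $\omega(J,k)$ is multiplied by $\eta^{-2J/(J-k)}$. This factor is at most $\eta^{-4}$ for $J\ge2k$.

If the pruning errors at the clients and the server are within factors $\eta_2$ and $\eta_3$ of optimal, as in [1], the total pruning factor $16$ becomes $(1+\eta_2)^2(1+\eta_3)^2$. Theorem 3 therefore holds for all fixed $\eta,\eta_2,\eta_3$, with constants depending on them.

## V. Conclusion

Once pruning is deferred to the end of the round, the number of local iterations that FedGradMP needs depends on how many outlier eigenvalues a client has, but not on their size. Theorems 3 and 7 identify its worst-case order as $\Psi(2\kappa\tau/\ell,k)$. The lower bound concerns Algorithm 1 and does not restrict methods that use Hessian information. The upper bound assumes full local gradients and exact subspace minimization. Whether a bound independent of the outlier size holds with mini-batches remains open.

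## Appendix: Proofs

We use the following estimate [21]. For $m'\ge s'$, all singular values of an $m'\times s'$ standard Gaussian matrix lie in
$$\big[\sqrt{m'}-\sqrt{s'}-u,\ \sqrt{m'}+\sqrt{s'}+u\big] \tag{15}$$
with probability at least $1-2e^{-u^2/2}$.

*Proof of Corollary 8.* Let $\Pi_i$ project onto the orthogonal complement of the range of $M_i$. Then $\|A_iv\|\ge\beta_i\|\Pi_iG_iv\|$, and $\Pi_iG_i$ acts as a standard Gaussian matrix with at least $m-k$ rows. Note that $k<s\le m_0$.

There are at most $(ed/s)^s$ sparse subspaces of level $s$. By (15) and a union bound, with probability at least $1-\delta/2$,
$$\tfrac m2\|v\|^2\le\|\Pi_iG_iv\|^2\le\|G_iv\|^2\le2m\|v\|^2$$
for all $i$ and all $s$-sparse $v$. The assumptions then hold with $\mu_i=\beta_i^2/2$, $\mathcal V_i=\ker M_i$, $W_i=\beta_iG_i/\sqrt m$ and $L_i=2\beta_i^2$. Thus $\kappa=4$ and $Q=8\tau/\ell$.

For an $s$-sparse subspace $\mathcal X$ containing $x^*$, the quantity $f_i(x^*)-\min_{\mathcal X}f_i$ equals $\nu_i^2/(2m)$ times the squared norm of the projection of $\zeta_i$ onto $A_i\mathcal X$. Given $A_i$, this squared norm is chi-squared with at most $s$ degrees of freedom. A second union bound gives $\Delta_i=O(\nu_i^2m_0/m)$ for all $i$, with probability at least $1-\delta/2$. Apply (9). ∎

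*Proof of Proposition 9.* We may assume $2N\tau^2<n$. Rotate the rows of $A_i$ so that $\mathbf 1/\sqrt m$ becomes the first basis vector. Up to a positive factor, the loss becomes
$$\|G_i'(x-x^*)\|^2+\langle u_i,x-x^*\rangle^2,\qquad u_i=c_i\sqrt m\,\mathbf 1+g_i,$$
where $g_i\in\mathbb R^n$ and $G_i'\in\mathbb R^{(m-1)\times n}$ are independent and standard Gaussian. Let $\Gamma_i^\circ$ index the $2\tau$ largest entries of $g_i$. With probability at least $1-2N\tau^2/n$, all these sets avoid $\operatorname{supp}x^*$. We work on this event. All limits below are taken as $\min_ic_i\to\infty$.

*Selection.* Suppose that $x$ converges to a vector whose coordinate sum differs from $\mathbf 1^Tx^*$. Then $|\langle u_i,x-x^*\rangle|\to\infty$, so $\nabla f_i(x)$ is a nonzero multiple of $c_i\sqrt m\,\mathbf 1+g_i+o(1)$. The entries of $g_i$ are almost surely distinct. Hence client $i$ eventually selects $\Gamma_i^\circ$ at $x$.

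*Minimization.* Let $\Omega$ avoid $\operatorname{supp}x^*$, with $2\tau\le|\Omega|\le3\tau$, and let $b_{i,\Omega}$ minimize $f_i$ on $\mathbb R^\Omega$. The columns of $G_i'$ indexed by $\Omega$ are almost surely independent. So $\|G_i'(b-x^*)\|$ has a unique minimizer $b^\circ_{i,\Omega}$ on the hyperplane $\{b\in\mathbb R^\Omega:\mathbf 1^Tb=\mathbf 1^Tx^*\}$.

There are points of $\mathbb R^\Omega$ with $\langle u_i,b-x^*\rangle=0$ that tend to $b^\circ_{i,\Omega}$. Comparing with them shows that $b_{i,\Omega}$ stays bounded, and that each of its limit points lies on the hyperplane and is optimal there. Therefore $b_{i,\Omega}\to b^\circ_{i,\Omega}$.

The vector $G_i'x^*$ is a nondegenerate Gaussian, independent of the columns indexed by $\Omega$. Given those columns, $b^\circ_{i,\Omega}$ is its image under an affine map onto the hyperplane, and so has a density there. In particular, the sum of the entries of $b^\circ_{i,\Omega}$ over any nonempty proper subset of $\Omega$ has a density.

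*Induction.* Consider all expressions of the forms
$$0,\qquad P_Eb_{i,\Omega},\qquad\sum_ip_iP_{E_i}b_{i,\Omega_i},$$
where $\Omega,\Omega_i$ are as above and $E\subset\Omega$, $E_i\subset\Omega_i$ have at most $\tau$ elements. There are finitely many, and each converges. By independence of the clients, the coordinate sum of each limit either has a density or is identically zero. Almost surely, none of these sums equals $\mathbf 1^Tx^*$.

Thus, once $\min_ic_i$ is large enough, client $i$ selects $\Gamma_i^\circ$ at every one of these vectors. Starting from $0$, every pruned local iterate and every server iterate is then again one of them. All of them vanish on $\operatorname{supp}x^*$. ∎

*Proof of Corollary 10.* Put
$$k=\lceil\tau\log^{2a-1}n\rceil,\qquad K=1+\lceil4C_0k\log n\rceil,\qquad s=K+2\tau,\qquad r=\lceil128\,s\log n\rceil.$$
For a large enough $C$, we have $r\le n$ and $r\le\operatorname{rank}B_i$ for all $i$.

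Projecting $\Phi$ onto the top $r$ right singular vectors of $B_i$ gives an $r\times n$ standard Gaussian matrix. Apply (15) with $u=\sqrt r/4$, and take a union bound over the clients and the at most $n^s$ supports of size $s$. With probability at least $1-1/(2n)$, Assumption 1 holds at level $s$ with
$$\mu_i=r\,\sigma_r(B_i)^2/4\ge c_1r^{1-a}/4.$$

Write $B_i=B_i'+B_i''$, where $B_i'$ is a best rank-$k$ approximation. Take $\mathcal V_i=\ker(B_i'\Phi)$ and $W_i=B_i''\Phi$. By Gaussian concentration, with probability at least $1-n^{-2}$ every column of every $W_i$ has norm at most $\|B_i''\|_F+\|B_i''\|\sqrt{8\log n}$. Since $k\ge\log n$, Assumption 2 holds with $L_i=O(k^{1-a})$.

It follows that $\kappa=O((r/k)^{a-1})=O(\log^{2a-2}n)$. For large $n$ we therefore have $Q=2\kappa\tau\le k$ and
$$\Psi(Q,k)\le k+k\log(2k)/\log2\le4k\log n.$$
Both events are independent of the choice of $x^*$, and $\Delta_i=0$. Theorem 3 completes the proof. ∎
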